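# Gaussianized Least Squares and Knockoff FDR Control for Nearly $n$ Light-tailed Features of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Knockoffs built from two moments are exact for Gaussian features but not in general. This paper removes the Gaussian assumption by randomizing the estimator instead of modelling the features. Suppose that $d$ features and a response have sub-Weibull tails in every direction, that the second moment matrix of the features is non-degenerate, and that $d\le n/(\log n)^C$ with $n$ large. No regression model is assumed, and the feature distribution is otherwise unknown. We construct an estimator of the population least squares coefficients whose law is within $n^{-\log n}$, in total variation, of a Gaussian law centered at those coefficients. The covariance of this law is known and is asymptotically the sandwich covariance. No such estimator exists when $d/n\to\infty$.

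Applied after screening, the estimator gives knockoff filters and independent $p$-values whose false discovery rate (FDR) for zero coefficients is at most $\alpha+n^{-\log n}$. If screening keeps all active features and the features have linear conditional means, the same bound holds for inactive features, however the response depends on the active ones. The construction is explicit, but its computational cost is quasi-polynomial.

## 1 Introduction

Ultra-high dimensional studies often select features in two steps. A screening step reduces $p$ features to $d<n$ candidates (Fan and Lv, 2008), and a second step decides which candidates to report. Liu, Ke, Liu and Li (2022) proposed a model-free version of this scheme, PC-Knockoff, which screens by projection correlation and then applies a knockoff filter. Their FDR theorem assumes exact knockoffs, while their algorithm builds second-order knockoffs from a covariance matrix. They note that the neglected higher moments and the estimation of the covariance both affect validity, and they leave these two issues open. They also show that their filter can lose the sure screening property when $\alpha<1/s$, where $s$ is the number of active features.

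A satisfactory second step should therefore need neither Gaussian features nor a known covariance. It should allow $d$ to be nearly as large as $n$. It should also have the power that would be available if the estimated coefficients were Gaussian.

Existing methods meet these requirements only in part. Exact model-X knockoffs need the feature distribution (Candès et al., 2018), and the robustness bounds of Barber, Candès and Samworth (2020) need a very accurate estimate of it. Barber and Candès (2019) and Huang and Janson (2020) allow an unknown covariance when the features are Gaussian. Fan, Gao, Lv and Xu (2025) justify moment matching asymptotically for particular statistics, under conditions that make the counts of null statistics concentrate. Han, Guo and Zou (2022) combine least squares for transformed responses with data splitting, and their finite-sample bound contains a term for the asymmetry of the null statistics. Li and Fithian (2021) apply knockoffs to any asymptotically normal estimator, in fixed dimension. Removing correlations is not sufficient in general, since the knockoff threshold can fail badly for uncorrelated null statistics (Zhang, 2026).

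Known normal approximations do not close this gap. Bounds over convex sets need $d$ to be a small power of $n$ (Bentkus, 2003). Bounds that allow large $d$ concern rectangles and similar sets (Chernozhukov, Chetverikov and Kato, 2017), whereas a knockoff filter may depend on the estimator in an arbitrary way. Without a linear model, even one least squares coefficient has a bias that matters once $d$ exceeds $\sqrt n$. A first-order correction reaches $d=o(n^{2/3})$ (Chang, Kuchibhotla and Rinaldo, 2023), and higher-order influence functions treat scalar targets in larger dimension (Robins et al., 2008; Liu et al., 2017).

In this paper, we show that randomization can make the whole coefficient vector Gaussian in total variation. Under sub-Weibull tails and a non-degenerate design, this holds for $d\le n/(\log n)^C$, with an error smaller than every power of $n$ and a vanishing increase in covariance. The range of $d$ is optimal up to the logarithmic factor. Every probability guarantee for the Gaussian mean model with known covariance then transfers to least squares, up to that error. This gives a replacement for the second step of PC-Knockoff. Its FDR for inactive features is controlled on the sure screening event when the features have linear conditional means.

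The construction uses several earlier ideas. Lou, Bresler and Pananjady (2024) use signed kernels to transform one parametric model into another. Our kernel is a matching polynomial and obeys the recursion of Heilmann and Lieb (1972). Products of first-order operators play a similar role in Marcus, Spielman and Srivastava (2015). We truncate the logarithm of the kernel as in Barvinok (2016), and sample by a flow as in Moser (1965). The main new step is a moment bound for the recursion that holds under the tilted law created by the flow and loses no constant factor in the variance.

Section 2 presents the Gaussianization results, Section 3 applies them to screening, and Section 4 concludes. Proofs are given in the Appendix.

## 2 Gaussianization procedure

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_r$ for the $L^r$ norm and $d_{\rm TV}$ for total variation distance. A known constant $L\ge2$ is fixed throughout, and
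$$
\varepsilon_n=\exp\{-(\log n)^L\}\le n^{-\log n},\qquad \kappa=(\log n)^{-L-1},\qquad K=\lceil(\log n)^{2L+3}\rceil .
$$

### 2.1 A signed kernel

Let $\gamma$ be the standard normal density on $\mathbb R^d$, and let $\partial_v$ denote the derivative in direction $v$. For i.i.d. vectors $v_1,\dots,v_N$ with mean $m$, consider
$$
\prod_{j=1}^N(1-\partial_{v_j})\,\gamma(g). \tag{1}
$$
This function integrates to one and is affine in each $v_j$. Its expectation is therefore $(1-\partial_m)^N\gamma$, whatever the higher moments of $v_j$ may be. If $N$ is Poisson with mean $n_0$, averaging over $N$ gives exactly $\gamma(g-n_0m)$. The difficulty is that (1) takes negative values, so we replace it by a positive function.

Let $\zeta\sim N(0,I)$, extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^d$, and define the polynomial
$$
H(\lambda)=\mathrm E_\zeta\prod_{j=1}^N\big\{1+\langle v_j,\lambda g+i\sqrt\lambda\,\zeta\rangle\big\}.
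$$
Then $H(0)=1$, and (1) equals $\gamma(g)H(1)$. Define the formal power series
$$
u=\sum_{k\ge1}u_k\lambda^k=\lambda g-\nabla_g\log H .
$$
A superscript $-j$ means that $v_j$ is omitted from the list. Since $\nabla_gH=\lambda\sum_jv_jH^{-j}$, Gaussian integration by parts gives
$$
H=H^{-j}\big(1+\langle v_j,u^{-j}\rangle\big),\qquad
u=\lambda g-\lambda\sum_j\frac{v_j}{1+\langle v_j,u^{-j}\rangle}. \tag{2}
$$
Let $\Phi$ be the sum of the coefficients of $\lambda,\dots,\lambda^K$ in $\log H$. We set
$$
M(g)=\gamma(g)e^{\Phi(g)},\qquad U(g)=\sum_{k=1}^Ku_k=-\nabla\log M(g). \tag{3}
$$

### 2.2 Gaussianized sample mean

Let $w_1,\dots,w_n$ be i.i.d. copies of $w\in\mathbb R^d$, with unknown mean $\eta$.

**Condition 1. (Sub-Weibull tails)** For all $r\ge2$ and $\theta\in\mathbb R^d$, $\ \|\langle w-\eta,\theta\rangle\|_r\le r^L|\theta|$.

This covers sub-Gaussian and sub-exponential vectors, discrete or continuous. The coordinates may be dependent.

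**Algorithm 1. (Gaussianization)** The input is the sample and a positive definite matrix $\Lambda$.

1. Let $\widehat\eta$ be the mean of the last $\lceil\kappa n\rceil$ observations. Put $n_0=(1-3\kappa)n$ and draw $N\sim\mathrm{Poisson}(n_0)$. If $N>(1-2\kappa)n$, return $\widehat\eta$.
2. Put $v_j=\sqrt n\,\Lambda^{-1/2}(w_j-\widehat\eta)/n_0$ for $j\le N$, and draw $g_0\sim N(0,I)$.
3. For $t=1,\dots,N$, let $U_{t-1}$ be the field (3) for the list $v_1,\dots,v_{t-1}$. Let $g_t$ be the value at $s=1$ of the solution of
$$
\frac{dg}{ds}=\frac{v_t}{1+s\,\mathrm{clip}\langle v_t,U_{t-1}(g)\rangle},\qquad g(0)=g_{t-1}, \tag{4}
$$
where clip is the projection onto $[-1/2,1/2]$.
4. Return $\check\eta=\widehat\eta+\Lambda^{1/2}g_N/\sqrt n$.

**Theorem 1 (Gaussianized mean).** *There is a constant $C$, depending only on $L$, with the following property. Suppose that Condition 1 holds, $n\ge C$, $d\le n/(\log n)^C$ and $\Lambda\succeq\mathrm{cov}(w)+(\log n)^{-L}I$. Then*
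$$
d_{\rm TV}\big\{\check\eta,\ N(\eta,\Lambda/n)\big\}\le\varepsilon_n .
$$

**Remark 1.** The algorithm does not use the distribution of $w$. The user chooses $\Lambda$, and a diagonal choice makes the coordinates independent, up to the error $\varepsilon_n$. The small margin over $\mathrm{cov}(w)$ matters for multiple testing, because a logarithmic inflation of the variance would cost as much as a Bonferroni correction.

### 2.3 Gaussianized least squares

Now we observe $n$ i.i.d. copies of $(x,Y)\in\mathbb R^d\times\mathbb R$. One coordinate of $x$ may be an intercept. Define
$$
\Sigma=\mathrm E(xx^{\rm T}),\qquad \beta=\Sigma^{-1}\mathrm E(xY),\qquad
V=\Sigma^{-1}\mathrm E\{(Y-x^{\rm T}\beta)^2xx^{\rm T}\}\Sigma^{-1}.
$$
All three are unknown. The regression function may be nonlinear and the errors may be heteroscedastic.

**Condition 2. (Tails and non-degeneracy)** $\Sigma\succeq I/L$. For all $r\ge2$ and $\theta\in\mathbb R^d$, $\ \|\langle x,\theta\rangle\|_r\le r^L|\theta|$ and $\|Y\|_r\le r^L$.

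**Theorem 2 (Gaussianized least squares).** *There is a constant $C$, depending only on $L$, such that the following statements hold under Condition 2 whenever $n\ge C$ and $d\le n/(\log n)^C$.*

*(i) Given any $\Lambda\succeq V+(\log n)^{-L}I$, there is a randomized estimator $\check\beta$, computed from the sample, $\Lambda$ and $L$ alone, such that*
$$
d_{\rm TV}\big\{\check\beta,\ N(\beta,\Lambda/n)\big\}\le\varepsilon_n .
$$

*(ii) From the sample and $L$ alone, one can compute a positive definite matrix $\widehat\Lambda$ and a randomized estimator $\check\beta$ such that*
$$
d_{\rm TV}\big\{(\widehat\Lambda,\check\beta),\ (\widehat\Lambda,\ \beta+\widehat\Lambda^{1/2}\zeta/\sqrt n)\big\}\le\varepsilon_n ,
$$
*where $\zeta\sim N(0,I)$ is independent of $\widehat\Lambda$. Moreover, $\|\widehat\Lambda-V\|\le(\log n)^{-L}$ with probability at least $1-\varepsilon_n$.*

The estimator is constructed in Appendix A.4. The matrix $V$ is the asymptotic covariance of ordinary least squares in fixed dimension, so nothing is lost to first order. For example, Wald intervals and ellipsoids based on $(\widehat\Lambda,\check\beta)$ have coverage error at most $\varepsilon_n$ throughout the stated range of $d$.

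The next theorem shows that this range cannot be much enlarged. Its proof is a standard mixture argument, of the kind used by Cai and Guo (2017).

**Theorem 3 (Dimension limit).** *Suppose that $n\to\infty$, $d/n\to\infty$ and $\|\Lambda\|$ stays bounded. For every randomized estimator $\check\beta$, there is a centered Gaussian law of $(x,Y)$, with covariance eigenvalues in $[1/2,2]$, under which*
$$
d_{\rm TV}\big\{\check\beta,\ N(\beta,\Lambda/n)\big\}\ge 1/2-o(1).
$$

## 3 Screening with FDR control

### 3.1 Knockoffs for a Gaussian estimator

We recall a construction that goes back to Barber and Candès (2015); see also Li and Fithian (2021) and Sarkar and Tang (2022). Suppose that $\check\beta\sim N(\beta,\Lambda/n)$ with $\Lambda$ known. Choose $D_h=\mathrm{diag}(h_1,\dots,h_d)$ with $0\prec D_h\preceq2\Lambda^{-1}$, and set
$$
Z=\sqrt n\,\Lambda^{-1}\check\beta,\qquad
\widetilde Z\mid Z\sim N\big\{(I-D_h\Lambda)Z,\ 2D_h-D_h\Lambda D_h\big\}. \tag{5}
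$$
Both vectors have covariance $\Lambda^{-1}$, their cross-covariance is $\Lambda^{-1}-D_h$, and
$$
Z-\widetilde Z\sim N(\sqrt nD_h\beta,\ 2D_h).
$$
Hence swapping $Z_j$ and $\widetilde Z_j$ preserves the joint law whenever $\beta_j=0$. Each of the following filters has FDR at most $\alpha$ for the hypotheses $\beta_j=0$.

- **Knockoff filter.** Take any statistic $W(Z,\widetilde Z)$ such that swapping pair $j$ changes the sign of $W_j$ and nothing else. Select $\{j:W_j\ge T_\alpha\}$, where $T_\alpha$ is the smallest nonzero $t\in\{|W_j|\}$ with $1+\#\{j:W_j\le-t\}\le\alpha\,\#\{j:W_j\ge t\}$. Select nothing if there is no such $t$.
- **BH filter.** Apply the procedure of Benjamini and Hochberg (1995) to the two-sided $p$-values of the independent scores $(Z_j-\widetilde Z_j)/\sqrt{2h_j}$.

### 3.2 The two-step procedure

Let $\mathbf x=(X_1,\dots,X_p)^{\rm T}$ be the features, with $p$ unrestricted, and let $\mathbf y$ be a response of any dimension. The active set $\mathcal A$ is such that the conditional law of $\mathbf y$ given $\mathbf x$ depends only on $\mathbf x_{\mathcal A}$. We split the data into two subsamples and let $n$ be the size of the second.

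**Algorithm 2. (Gaussianized knockoffs)**

1. **Screening step.** From the first subsample, select a set $\widehat{\mathcal A}_1$ of $d$ features by any method, such as PC-Screen. Also choose a real transformation $\psi(\mathbf y)$ with $|\psi|\le1$.
2. **Gaussianization step.** On the second subsample, apply Theorem 2(ii) to the regression of $\psi(\mathbf y)$ on an intercept and $\mathbf x_{\widehat{\mathcal A}_1}$. Keep the slopes and their block of $\widehat\Lambda$.
3. **Knockoff step.** Form (5) with this block as $\Lambda$, choosing $D_h$ as a function of it. Return the set $\widehat{\mathcal A}$ selected by either filter.

Let $\beta_j$, $j\in\widehat{\mathcal A}_1$, be the population slopes, and let $\mathcal E=\{\mathcal A\subseteq\widehat{\mathcal A}_1\}$.

**Condition 3. (Features)**

(a) $\mathrm{cov}(\mathbf x)\succeq I/L$, and $\|\langle\mathbf x,\theta\rangle\|_r\le r^L|\theta|$ for all $r\ge2$ and $\theta\in\mathbb R^p$.

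(b) $\mathrm E(\mathbf x\mid\mathbf x_{\mathcal A})$ is an affine function of $\mathbf x_{\mathcal A}$.

Part (b) is the linearity condition of Li and Duan (1989). It holds, for instance, for elliptical features and for independent features. Since $\psi$ is bounded, the response needs no moments.

**Theorem 4 (FDR control).** *Suppose that Condition 3(a) holds, $n\ge C$ and $d\le n/(\log n)^C$, where $C$ depends only on $L$. For either filter and every $\alpha\in(0,1)$,*
$$
\mathrm E\left[\frac{\#\{j\in\widehat{\mathcal A}:\beta_j=0\}}{|\widehat{\mathcal A}|\vee1}\ \Big|\ \text{first subsample}\right]\le\alpha+\varepsilon_n .
$$
*If Condition 3(b) also holds, then*
$$
\mathrm E\left[\frac{|\widehat{\mathcal A}\setminus\mathcal A|}{|\widehat{\mathcal A}|\vee1}\ \Big|\ \mathcal E\right]\le\alpha+\varepsilon_n .
$$

Theorem 4 needs no lower bound on the slopes or on the number of discoveries. By Theorem 2(ii), the power of either filter is also within $\varepsilon_n$ of its power in the Gaussian model with covariance $\widehat\Lambda/n$. For the BH filter there is no transition at $\alpha=1/s$.

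**Theorem 5 (Sure screening).** *Assume Condition 3(a) and the bounds on $n$ and $d$ in Theorem 4. Use the BH filter with $h_j=2/\|\Lambda\|$ and any $\alpha\ge1/n$. There is a constant $C'$, depending only on $L$, such that*
$$
\Pr(\mathcal A\subseteq\widehat{\mathcal A}\mid\text{first subsample})\ge1-2/n
$$
*whenever $\mathcal E$ occurs and $\min_{j\in\mathcal A}|\beta_j|\ge C'\sqrt{(\log n)/n}$.*

**Remark 2.** Partial knowledge of the features can replace both $\mathcal E$ and Condition 3. Suppose that we know functions $\phi_j$ with $\mathrm E\{\phi_j(\mathbf x)\mid\mathbf x_{-j}\}=0$. The vector $w=\{\phi_j(\mathbf x)\psi(\mathbf y)\}_{j\in\widehat{\mathcal A}_1}$ then has mean zero at every inactive $j$, whatever the screening step returns. If $w$ satisfies Condition 1, Theorem 1 with $\Lambda=(4^L+1)I$ gives unconditional FDR at most $\alpha+\varepsilon_n$, in the same range of $n$ and $d$.

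## 4 Conclusion

Under sub-Weibull tails and a non-degenerate design, least squares can be made Gaussian in total variation for up to $n/(\log n)^C$ features, without knowing their distribution. Unknown higher moments and an unknown covariance therefore cost nothing to first order in a knockoff step based on least squares.

Three limitations remain. First, the procedure detects only features with a nonzero slope for the chosen $\psi$, and our results do not validate second-order knockoffs with the projection correlation statistic. Second, the exponent $C$ is large and has not been optimized. Third, evaluating $U$ from (2) takes $n^{O(K)}$ operations. The results show what is statistically possible, and a fast algorithm with the same guarantee is an open problem.

## Appendix: Proofs of the results in Sections 2 and 3

### A.1 Notation and preliminary estimates

Throughout, $n$ is large and constants depend only on $L$. We write $a\lessapprox b$ if $a\le b(\log n)^{O(1)}$. By increasing $C$, any quantity that is $\lessapprox\sqrt{d/n}$ can be made smaller than a given power of $1/\log n$. Put
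$$
\rho=1-\kappa,\qquad \delta=\rho^K\le\exp\{-(\log n)^{L+2}\},\qquad q=K^3 .
$$
A quantity is *negligible* if it is at most $n^{O(1)}\delta$, and hence at most $\varepsilon_n$. For independent centered real variables and $r\ge2$, we use the inequality (Rio, 2009)
$$
\Big\|\sum_j\xi_j\Big\|_r^2\le(r-1)\sum_j\|\xi_j\|_r^2 . \tag{A.1}
$$

**Lemma 1.** *Let $w_1,\dots,w_N$ be i.i.d., with $N\le n$, and suppose that $\|\langle w_1,\theta\rangle\|_q\le b|\theta|$ for all $\theta$, where $b\lessapprox1$. Except with negligible probability,*
$$
\max_j|w_j|\le2b\sqrt d,\qquad
\Big|\sum_j(w_j-\mathrm Ew_j)\Big|\le4b\sqrt{qdn},\qquad
\Big\|\sum_j(w_jw_j^{\rm T}-\mathrm Ew_jw_j^{\rm T})\Big\|\lessapprox\sqrt{dn}.
$$
*The second bound fails with probability at most $2^{-q}$.*

*Proof.* Minkowski's inequality gives $\||w_1|\|_q\le b\sqrt d$. Together with (A.1), it bounds the $L^q$ norm of the centered sum by $2b\sqrt{qdn}$. Markov's inequality gives the first two bounds.

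For the third, truncate at $|w_j|\le2b\sqrt d$. This changes $\mathrm Ew_jw_j^{\rm T}$ by at most $b^22^{-q/2}$. The centered truncated summands have norm at most $b_1=4b^2d$ and total variance at most $\sigma^2=4nb^4d$. The matrix Bernstein tail bound $2d\exp\{-t^2/(2\sigma^2+2b_1t/3)\}$ (Tropp, 2012) completes the proof. $\square$

In Algorithm 1, Lemma 1 gives $|\widehat\eta-\eta|\lessapprox\sqrt{d/n}$ except with negligible probability. The event $N>(1-2\kappa)n$ also has negligible probability. Until the last paragraph of Section A.3, we condition on values of $\widehat\eta$ and $N$ outside these exceptional events.

The $v_j$ are then i.i.d., with law $P$ and mean $m$, and $n|m|\lessapprox\sqrt d$. The assumption on $\Lambda$ and the bound $\mathrm{cov}(w)\preceq4^LI$ give
$$
\mathrm{cov}(w)+(\widehat\eta-\eta)(\widehat\eta-\eta)^{\rm T}\preceq(1-14\kappa)\Lambda .
$$
Hence, for some $B$ with $1\le B\lessapprox1$,
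$$
n\,\mathrm E(v_jv_j^{\rm T})\preceq(1-8\kappa)I,\qquad
\|\langle v_j,\theta\rangle\|_q\le B|\theta|/\sqrt n\quad(\theta\in\mathbb C^d). \tag{A.2}
$$
By Jensen's inequality, the constant vector $m$ also satisfies (A.2). Set
$$
\ell=\lceil qB^4/\kappa^2\rceil,\qquad D=64B\sqrt\ell/\kappa,\qquad A=\sqrt d\,(\log n)^{C_1},\qquad \tau=100KAB/\sqrt n .
$$
We choose $C_1$ so that $A$ exceeds $K(\ell+D)$, $16n|m|$ and $32B\sqrt{qd}$. The constant $C$ is chosen afterwards, so $A/\sqrt n$ and $\tau$ are smaller than any power of $1/\log n$ that we need.

Write $[t]=\{1,\dots,t\}$. For $R\subseteq[N]$, the pair $(R,c)$ denotes the list made of $(v_j)_{j\in R}$ and $c$ copies of $m$. Unless stated otherwise, $0\le c\le N-|R|$. We write $u(g;R,c)$ and $M(g;R,c)$ for the quantities of Section 2.1. For a scalar or vector power series $f$, put
$$
|f|_*=\sum_{k=1}^K\rho^{-k}|f_k| .
$$

Let $\mathcal R_r(T)$ be the family of sets obtained from $T\subseteq[N]$ by removing at most $r$ intervals of integers. It has at most $n^{2r}$ members. Let $\Omega$ be the event that $\max_j|v_j|\le A/(4\sqrt n)$ and that, for all $R\in\mathcal R_{K+3}([N])$ and all $c$,
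$$
\Big\|\sum_{j\in R}v_jv_j^{\rm T}+c\,mm^{\rm T}\Big\|\le(1-3\kappa)^2,\qquad
\Big|\sum_{j\in R}v_j+c\,m\Big|\le A/4 .
$$
By Lemma 1, $\Omega^c$ has negligible probability. The matrix bound follows from the one for the full sum and $n|m|^2\le\kappa$. For the vector bound, a union bound costs $n^{2K+6}2^{-q}$.

**Lemma 2.** *Let $u,U,M$ belong to a list of real vectors, and let $M^+$ belong to the same list with a real vector $v$ appended. If $|\langle v,u\rangle|_*\le1/2$ at a point $g\in\mathbb R^d$, then at that point*
$$
\big|\log(M^+/M)-\log(1+\langle v,U\rangle)\big|\le\delta .
$$

*Proof.* Let $f(\lambda)=\sum_{k\le K}\langle v,u_k\rangle\lambda^k$, and write $\log\{1+f(\lambda)\}=\sum_{k\ge1}l_k\lambda^k$. By (2), $\log(M^+/M)=\sum_{k\le K}l_k$. The weighted $\ell^1$ norm of power series is submultiplicative, so $\sum_{k\ge1}\rho^{-k}|l_k|\le\log2$. Thus $\sum_{k>K}|l_k|\le\rho^K$. $\square$

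**Lemma 3.** *Let $H_c(g)$ be the value of $H(1)$ for $c$ copies of $m$, and let $|g|\le A$. For $c\le3n$, we have $H_c(g)>0$ and $M(g;\varnothing,c)\le e^\delta\gamma(g)H_c(g)$. If $\pi_c$ are the Poisson probabilities with mean $c_0\le n$, then*
$$
\sum_{c\le3n}\pi_c\,\gamma(g)H_c(g)\le\gamma(g-c_0m)+\delta\gamma(g). \tag{A.3}
$$

*Proof.* We claim that, for $|\lambda|\le2$ and $c\le3n$, $H(\lambda)\ne0$ and $|u(\lambda)|\le4A$. This is clear for $c=0$. If it holds for $c-1$ copies, then $|\langle m,u\rangle|\le1/2$ for that list. By (2), the list with $c$ copies has $H\neq0$ and $|u|\le2(|g|+2c|m|)\le4A$.

It follows that $H_c(g)>0$ and that $|\log H(\lambda)|\le3n$ on this disc. By Cauchy's estimate, truncating $\log H$ at order $K$ changes its value at $\lambda=1$ by at most $3n2^{-K}\le\delta$.

Summing over all $c$ gives
$$
\sum_c\pi_cH_c(g)=\mathrm E\exp\{c_0\langle m,g+i\zeta\rangle\}=\gamma(g-c_0m)/\gamma(g).
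$$
Put $X=1+|m|A+|\langle m,\zeta\rangle|$. Then
$$
\sum_{c>3n}\pi_c|H_c(g)|\le2^{-3n}\,\mathrm E\,e^{n(2X-1)}\le2\cdot8^{-n}e^{n+4A^2}\le\delta ,
$$
which proves (A.3). $\square$

### A.2 A moment bound for the recursion

The output of the flow depends on the $v_j$, so we need estimates under measures for which these vectors are not independent of $g$. Define classes of measures on the space of $(g,v_1,\dots,v_N)$ as follows.

- $\mathcal M_0$ consists of all measures of total mass at most $n$.
- For $r\ge1$, a measure $\mu\in\mathcal M_0$ belongs to $\mathcal M_r$ if the following holds for every interval $I\subseteq[N]$ of length at most $\ell$. There is $\mu_I\in\mathcal M_{r-1}$ with $\mu\le2\mu_I$, such that $\mu_I$ is the product of $P^{\otimes I}$ and a measure on the remaining coordinates.

These classes decrease with $r$. We call the passage from $\mu$ to $\mu_I$ *decoupling* $I$.

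Fix $R\subseteq[N]$. Put $b_j=v_j$ for $j\in R$ and $b_j=m$ otherwise. Fix $h=g$, or $h=g+sv_t$ with $t\notin R$ and $s\in\mathbb C$. For $z\in\mathbb C^N$, let $u_k(z)$ be the $k$th coefficient of $u$ for the list $(z_jb_j)_{j\le N}$ at the point $h$. It is a polynomial in $z$, and setting $z_j=0$ omits $b_j$.

Call $(S,z)$ *$k$-admissible* if $z$ is supported on $S\subseteq[N]$ and $|z-1_S|\le(K-k)D$. Define
$$
F_k(S)=\Big\{\Big\|\sum_{j\in S}b_jb_j^{\rm T}\Big\|\le(1-3\kappa)^2,\quad \Big|h-\sum_{j\in S}b_j\Big|\le A+(K-k)\ell\Big\}.
$$

**Lemma 4.** *For $1\le k\le K$, every $\mu\in\mathcal M_k$ and every $k$-admissible $(S,z)$,*
$$
\big\|1_{F_k(S)}\,|u_k(z)|\big\|_{L^{q/k}(\mu)}\le a_k:=4A\rho^k .
$$

*Proof.* We use induction on $k$. On $F_1(S)$ we have $|u_1(z)|=|h-\sum_jz_jb_j|\le A+K\ell+KD\le2A$. Since $2n^{1/q}\le4\rho$, the claim holds for $k=1$.

Assume the claim up to $k<K$. Let $\mu\in\mathcal M_{k+1}$, let $(S,z)$ be $(k+1)$-admissible, and put $F=F_{k+1}(S)$ and $r=q/k$. Note that $|z_j|\le KD$ and $|z|^2\le4n$. On $F$ we have $|b_j|\le1$ for $j\in S$. Hence $F\subseteq F_{k'}(S')$ whenever $k'\le k$, $S'\subseteq S$ and $|S\setminus S'|\le\ell$.

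Let $z^{-j}$ and $z^{-I}$ denote $z$ with the indicated entries set to zero. For $j\in S$, put $\xi_{j,k'}=\langle b_j,u_{k'}(z^{-j})\rangle$. Neither $u_{k'}(z^{-j})$ nor $F_{k'}(S\setminus\{j\})$ involves the entry $b_j$. Decoupling $\{j\}$ and using (A.2) therefore gives
$$
\|1_F\,\xi_{j,k'}\|_{L^{q/k'}(\mu)}\le2Bn^{-1/2}a_{k'},\qquad k'\le k. \tag{A.4}
$$
Expanding the fraction in (2), we obtain
$$
u_{k+1}(z)=\sum_{j\in S}b_jz_j^2\,\xi_{j,k}-\sum_{j\in S}b_jz_jQ_j,\qquad
Q_j=\sum_{l\ge2}(-z_j)^l\sum_{k_1+\dots+k_l=k}\xi_{j,k_1}\cdots\xi_{j,k_l}, \tag{A.5}
$$
where all $k_i\ge1$. On $F$, $|\sum_{j\in S}b_jc_j|\le(1-3\kappa)|c|$ for every complex vector $c$. It thus suffices to bound the Euclidean norms of the two coefficient vectors in (A.5). We repeatedly use $\|(\sum_j|f_j|^2)^{1/2}\|_r^2\le\sum_j\|f_j\|_r^2$.

*Step 1: the nonlinear term.* Let $\epsilon=8KDAB/\sqrt n$. By (A.4) and Hölder's inequality,
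$$
\|1_FQ_j\|_r\le\rho^k\sum_{l\ge2}\binom{k-1}{l-1}\epsilon^l\le2K\epsilon^2\rho^k .
$$
The second sum in (A.5), restricted to $F$, therefore has $L^r(\mu)$ norm at most
$$
4K\sqrt n\,\epsilon^2\rho^k=8K^2DB\epsilon\,a_k\le\kappa a_k/4 .
$$

*Step 2: removing the multipliers.* We have $(\sum_{j\in S}|z_j^2-1|^2)^{1/2}\le2K^2D^2$. By (A.4), replacing $z_j^2\xi_{j,k}$ by $\xi_{j,k}$ changes the $L^r(\mu)$ norm of the first coefficient vector on $F$ by at most $4K^2D^2Bn^{-1/2}a_k\le\kappa a_k/4$.

*Step 3: passing to blocks.* A direct use of (A.4) would now lose a factor $B$. To avoid this, partition $[N]$ into at most $2n/\ell$ intervals of length at most $\ell$. Let $I$ be one of them and let $j\in I\cap S$. Decouple $\{j\}$, and put $F'=F_k(S\setminus\{j\})\cap F_k(S\setminus I)$. We claim that
$$
\big\|1_{F'}\,|u_k(z^{-j})-u_k(z^{-I})|\big\|_{L^r(\mu_{\{j\}})}\le4a_k|z_I|/D . \tag{A.6}
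$$
If $|z_I|>D/2$, this follows from the triangle inequality and the induction hypothesis. Otherwise, consider the polynomial $\omega\mapsto u_k(z^{-j}-\omega z_{I\setminus\{j\}})$. Its argument is $k$-admissible on $S\setminus\{j\}$ for $|\omega|\le D/|z_I|$. By the induction hypothesis and Cauchy's integral formula, its $l$th coefficient has norm at most $a_k(|z_I|/D)^l$ on $F'$. Summing over $l\ge1$ proves (A.6).

The vector in (A.6) and the event $F'\supseteq F$ do not involve the entry $b_j$. By (A.2), replacing each $\xi_{j,k}$ by $\langle b_j,u_k(z^{-I})\rangle$ therefore changes the norm of the coefficient vector by at most
$$
\Big(\sum_I\ell\cdot\frac{4B^2}{n}\cdot\frac{16a_k^2|z_I|^2}{D^2}\Big)^{1/2}\le\frac{16B\sqrt\ell}{D}\,a_k=\frac{\kappa a_k}4 .
$$

*Step 4: concentration within a block.* For fixed $\theta\in\mathbb C^d$ and independent vectors $b_j$, (A.1) and (A.2) give
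$$
\Big\|\sum_{j\in I}|\langle b_j,\theta\rangle|^2\Big\|_{q/2}\le\frac{(1-8\kappa)|I|+2B^2\sqrt{q\ell}}{n}\,|\theta|^2 .
$$
Decouple $I$ and apply this bound conditionally, with $\theta=1_{F_k(S\setminus I)}u_k(z^{-I})$. Summing over the blocks gives
$$
\Big\|1_F\Big(\sum_I\sum_{j\in I}|\langle b_j,u_k(z^{-I})\rangle|^2\Big)^{1/2}\Big\|_{L^r(\mu)}^2
\le2^{2/r}\big(1-8\kappa+4B^2\sqrt{q/\ell}\big)a_k^2\le2^{2/r}a_k^2 .
$$

Finally, passing from $L^{q/k}(\mu)$ to $L^{q/(k+1)}(\mu)$ costs a factor $n^{1/q}$. Both $n^{1/q}$ and $2^{1/r}$ are at most $1+\kappa/4$. The four steps bound the required norm by
$$
(1+\kappa/4)\{(1-3\kappa)(1+3\kappa/4)+\kappa/4\}\,a_k\le(1-\kappa)a_k=a_{k+1}. \qquad\square
$$

### A.3 Proof of Theorem 1

For $T\subseteq[N]$ and $r\ge1$, let $G_r(T)$ be the set of $(g,v)$ such that $|g|\le A/2$ and
$$
|u(g;R,c)|_*\le100KA,\qquad |\langle v_j,u(g;R,c)\rangle|_*\le\tau \tag{A.7}
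$$
for all $R\in\mathcal R_r(T)$ and all $c$, the second bound being required for all $j\in T\setminus R$. Define
$$
\mu_{T,r}(dg,dv)=1_{G_r(T)}\,M(g;T,0)\,dg\,P^{\otimes N}(dv).
$$

**Lemma 5.** *The $g$-marginal of $\mu_{T,r}$ has density at most*
$$
e^{4n\delta}\,\gamma(g)H_{|T|}(g)\,1\{|g|\le A/2\}. \tag{A.8}
$$
*Moreover, $\mu_{T,r}(|g|>A/4)$ is negligible and $\mu_{T,r}\in\mathcal M_{r-1}$.*

*Proof.* Write $T=\{j_1<\dots<j_t\}$. Start from $t$ copies of $m$ and replace them one at a time by $v_{j_1},\dots,v_{j_t}$. The lists before and after step $i$ are both obtained by appending one vector to $(\{j_1,\dots,j_{i-1}\},\,t-i)$. Let $u^{(i)}$ and $U^{(i)}$ belong to this shorter list.

On $G_r(T)$, (A.7) holds for the shorter list, and also $|\langle m,u^{(i)}\rangle|_*\le\tau$. By Lemma 2, step $i$ multiplies $M$ by at most
$$
e^{2\delta}\,1\{|u^{(i)}|_*\le100KA\}\,\frac{(1+\langle v_{j_i},U^{(i)}\rangle)_+}{1+\langle m,U^{(i)}\rangle}.
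$$
For fixed $g$, $u^{(i)}$ depends only on the earlier vectors. Use $(1+x)_+\le1+x+|x|^q$ and (A.2). The conditional expectation of this factor is then at most $e^{2\delta}(1+2\tau^q)\le e^{3\delta}$. Integrating out the vectors in reverse order and applying Lemma 3 proves (A.8).

Take $c_0=t$ in (A.3). Since $1/\pi_t=O(\sqrt n)$, the density (A.8) is at most $O(\sqrt n)\{\gamma(g-tm)+\delta\gamma(g)\}$. The total mass is therefore at most $n$. Since $|tm|\le A/16$, the mass of $\{|g|>A/4\}$ is negligible.

Now let $r\ge2$ and let $I$ be an interval of length at most $\ell$. We have $G_r(T)\subseteq G_{r-1}(T\setminus I)$. Remove the elements of $I\cap T$ in increasing order. By (A.7) and Lemma 2, on $G_r(T)$,
$$
M(g;T,0)\le\{(1+\tau)e^\delta\}^\ell\,M(g;T\setminus I,0)\le2M(g;T\setminus I,0).
$$
Thus $\mu_{T,r}\le2\mu_{T\setminus I,r-1}$. The density of the latter measure does not involve $(v_j)_{j\in I}$. Induction on $r$ gives $\mu_{T,r}\in\mathcal M_{r-1}$. $\square$

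We now construct decreasing events $\mathcal E_t\subseteq\Omega\cap\{|g_t|\le A/4\}$, losing negligible probability at each step, such that
$$
\text{the law of }(g_t,v)\text{ restricted to }\mathcal E_t\text{ is at most }e^{t\delta}\mu_{[t],K+2}. \tag{A.9}
$$

For $t=0$, take $\mathcal E_0=\Omega\cap\{|g_0|\le A/4\}$. Here $M(g;\varnothing,0)=\gamma(g)$. The proof of Lemma 3 gives $|u_k(g;\varnothing,c)|\le4A2^{-k}$, so (A.7) holds and (A.9) follows.

Suppose that (A.9) holds for $t-1$. Put $\mu=\mu_{[t-1],K+2}$, which belongs to $\mathcal M_{K+1}$.

*Step 1: the bounds hold along the segment.* Let $\mathcal B_1\subseteq\Omega$ be the set of $(g,v)$ for which (A.7) fails at the point $g+sv_t$, for some $s\in[0,2]$, $R\in\mathcal R_{K+2}([t-1])$, $c$ and $j\in[t]\setminus R$.

Fix $R$ and $c$. Apply Lemma 4 with $z=1_S$, where $S$ consists of $R$ and $c$ further indices. For all complex $s$ with $|s|\le\sqrt n$, the event $\Omega\cap\{|g|\le A/2\}$ is contained in every $F_k(S)$. Since $q/k\ge K^2$ and $n^{1/K^2}\le2$, we obtain the following bounds in $L^{K^2}(\mu)$:
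$$
\big\|1_\Omega|u_k(g+sv_t;R,c)|\big\|_{K^2}\le8A\rho^k,\qquad
\big\|1_\Omega\langle v_j,u_k(g+sv_t;R,c)\rangle\big\|_{K^2}\le\frac{16AB\rho^k}{\sqrt n}. \tag{A.10}
$$
The second bound uses one more decoupling, of $\{j\}$, and requires $j\ne t$ or $s=0$.

If a polynomial $f(s)$ has norm at most $a$ for every $|s|\le\sqrt n$, Cauchy's formula for its coefficients gives
$$
\Big\|\sup_{|s|\le2}|f(s)-f(0)|\Big\|_{K^2}\le4a/\sqrt n .
$$
We apply this to (A.10). For $j=t$ we use instead
$$
|\langle v_t,u_k(g+sv_t)\rangle|\le|\langle v_t,u_k(g)\rangle|+|u_k(g+sv_t)-u_k(g)|,
$$
which holds because $|v_t|\le1$ on $\Omega$.

It follows that, on $\Omega$, the suprema over $s\in[0,2]$ of the two quantities in (A.7) have $L^{K^2}(\mu)$ norms at most $16KA$ and $48KAB/\sqrt n$. Each is less than half of its threshold. Markov's inequality and a union bound give
$$
\mu(\mathcal B_1)\le n^{2K+7}2^{-K^2}\le\delta .
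$$

*Step 2: transport.* Write $M=M(\cdot\,;[t-1],0)$ and $U=U_{t-1}$. Put
$$
f_s=M-s\,\partial_{v_t}M=(1+s\langle v_t,U\rangle)M .
$$
Where no clipping occurs, the velocity in (4) is $v_tM/f_s$. There $f_s$ satisfies the continuity equation, because $\partial_sf_s+\mathrm{div}(v_tM)=0$.

The field in (4) is bounded and locally Lipschitz, and the trajectory from $g$ stays in $\{g+sv_t:0\le s\le2\}$. For $(g,v)\in\Omega\setminus\mathcal B_1$ we have $|\langle v_t,U\rangle|\le\tau<1/2$ on that segment. Along such trajectories, the flow therefore carries $f_0\,dg$ to $f_1\,dg$.

Let $\mathcal E_t'=\mathcal E_{t-1}\cap\{(g_{t-1},v)\notin\mathcal B_1\}$. The law of $(g_t,v)$ restricted to $\mathcal E_t'$ has density at most $e^{(t-1)\delta}f_1$ with respect to $dg\,P^{\otimes N}(dv)$. This has two consequences.

- By Lemma 2, the density is at most $e^{t\delta}M(g;[t],0)$.
- The endpoint lies in $G_{K+2}([t-1])$, and $f_1\le(1+\tau)M$ there. Hence the restricted law is at most $4\mu$.

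*Step 3: including the new vector.* Let $\mathcal B_2\subseteq\Omega$ be the set on which $|g|>A/4$ or $(g,v)\notin G_{K+2}([t])$. With $s=0$, the bounds (A.10) also hold for $R\in\mathcal R_{K+2}([t])$. The same union bound, together with Lemma 5, shows that $\mu(\mathcal B_2)$ is negligible. Put
$$
\mathcal E_t=\mathcal E_t'\cap\{(g_t,v)\notin\mathcal B_2\}.
$$
Then $\Pr(\mathcal E_{t-1}\setminus\mathcal E_t)\le2\mu(\mathcal B_1)+4\mu(\mathcal B_2)$ is negligible, uniformly in $t$, and (A.9) holds for $t$.

*Conclusion.* By (A.8) and (A.9), the law of $g_N$ restricted to $\mathcal E_N$ has density at most $e^{5n\delta}\gamma H_N1\{|g|\le A/2\}$. Now average over $N$ and use (A.3). Outside an event of negligible probability, $g_N$ has density at most
$$
e^{5n\delta}\{\gamma(g-n_0m)+\delta\gamma(g)\}.
$$
Hence, given $\widehat\eta$, the law of $g_N$ is within negligible total variation distance of $N(n_0m,I)$. Since $n_0m=\sqrt n\,\Lambda^{-1/2}(\eta-\widehat\eta)$, the theorem follows. $\square$

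### A.4 Proof of Theorem 2

*Part (i).* Divide the sample into $2K+2$ small batches of size $n_b=\lfloor\kappa n/(2K+2)\rfloor$ and a main batch of size $n_*\ge(1-\kappa)n$.

Use one small batch to estimate $\Sigma$ by $\widehat\Sigma$. Replace $x$ by $\widehat\Sigma^{-1/2}x$, and transform $\beta$, $V$ and $\Lambda$ accordingly. This transformation is undone at the end. By Lemma 1, except with negligible probability, the new quantities satisfy
$$
\Sigma=I-\Delta,\qquad \|\Delta\|\lessapprox\sqrt{d/n},\qquad \Lambda\succeq V+c\,\kappa(\log n)I,
$$
where $\Delta$ is symmetric and $c>0$ is a constant. The tail bounds change by constant factors, and $|\beta|$ and $\|V\|$ are bounded.

We call Theorem 1 on fresh batches, with a larger exponent $L'$ in place of $L$. We choose $L'$ so that the products below satisfy Condition 1, by Hölder's inequality, and so that each error is negligible. At negligible total cost, each call can then be replaced by an exact Gaussian draw. It remains to check that the inputs satisfy the required bounds in the resulting Gaussian chain.

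*Step 1: removing the bias.* For bounded $\theta$, the vector $\theta+x(Y-x^{\rm T}\theta)$ has mean $\beta+\Delta(\theta-\beta)$ and bounded covariance. Starting from $\theta_0=0$, use $K$ small batches to generate
$$
\theta_{j+1}\mid\theta_j\sim N\{\beta+\Delta(\theta_j-\beta),\ b^2I/n\},
$$
where $b^2\lessapprox1$ is a large constant multiple of $n/n_b$. Except with negligible probability, all $\theta_j$ are bounded and $|\theta_K-\beta|\lessapprox\sqrt{d/n}$.

At $\theta=\theta_K$, the covariance of the same vector is at most $\Sigma V\Sigma+O(|\theta_K-\beta|)I\preceq V+\kappa I$. Also $(n_*/n)(\Lambda-\kappa I)\succeq V+2\kappa I$. The main batch therefore gives one more step, with conditional covariance $(\Lambda-\kappa I)/n$. Thus
$$
\theta_{K+1}\sim N\Big\{\beta-\Delta^{K+1}\beta,\ \frac1n\Big(\Lambda-\kappa I+b^2\sum_{j=1}^K\Delta^{2j}\Big)\Big\}. \tag{A.11}
$$

*Step 2: cancelling the unknown part of the covariance.* Put $\sigma^2=\kappa/(4K+2)$ and $\Gamma=b\Delta/\sigma$, so that $\|\Gamma\|\le1/2$. Define
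$$
\varphi(t)=\kappa-\sigma^2\sum_{j=0}^Kt^{2j}-b^2\sum_{j=1}^K(\sigma t/b)^{2j}.
$$
On the closed complex unit disc, $|\varphi(t)-\kappa|\le\kappa/2$. Hence $\sqrt{\varphi(t)}=\sum_{j\ge0}c_jt^j$, with known real coefficients satisfying $|c_j|\le1$.

Draw $\zeta'\sim N(0,I)$, set $y_{K+1}=0$, and generate
$$
y_j\mid(y_{j+1},\zeta')\sim N(\Gamma y_{j+1}+c_j\zeta',\ \sigma^2I),\qquad j=K,\dots,0 .
$$
Except with negligible probability, all $|y_j|\lessapprox\sqrt d$.

Each of these steps needs one small batch. For $y\ne0$, the vector $(y-xx^{\rm T}y)/|y|$ has mean $\Delta y/|y|$. Theorem 1 and rescaling give a draw from $N(\Gamma y,\sigma_y^2I)$, where $\sigma_y^2=b^4|y|^2/(\sigma^2n)\lessapprox d/n$ is known. Since $\sigma_y^2\le\sigma^2$, independent noise brings the variance up to $\sigma^2$.

The vector $y_0$ is centered Gaussian and independent of $\theta_{K+1}$. Its covariance is
$$
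\Big(\sum_{j=0}^Kc_j\Gamma^j\Big)^2+\sigma^2\sum_{j=0}^K\Gamma^{2j}=\kappa I-b^2\sum_{j=1}^K\Delta^{2j}+O(2^{-K}),
$$
with the error measured in operator norm. Set $\check\beta=\theta_{K+1}+y_0/\sqrt n$. By (A.11), this is Gaussian with mean $\beta+O(2^{-K})$ and covariance $\{\Lambda+O(2^{-K})\}/n$. Since $\Lambda\succeq\kappa I$, Pinsker's inequality shows that its distance from $N(\beta,\Lambda/n)$ is negligible.

*Part (ii).* Reserve two pilot batches of size $\lceil\kappa n\rceil$. Compute $\widehat\Sigma$ and the least squares estimate $\widehat\beta$ on the first. Average $(Y-x^{\rm T}\widehat\beta)^2xx^{\rm T}$ on the second. By Lemma 1, the resulting sandwich estimate satisfies $\|\widehat V-V\|\lessapprox\sqrt{d/n}$, except with negligible probability.

Put $\widehat\Lambda=\widehat V+\tfrac12(\log n)^{-L}I$, and let $n'$ be the number of remaining observations. On the same event,
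$$
\|\widehat\Lambda-V\|\le(\log n)^{-L},\qquad (n'/n)\widehat\Lambda\succeq V+(\log n')^{-L-1}I .
$$
Conditionally on the pilot batches, apply part (i) with exponent $L+1$, sample size $n'$ and matrix $(n'/n)\widehat\Lambda$. $\square$

### A.5 Proof of Theorem 3

Choose $r=r_n$ with $\sqrt n\,r\to\infty$, $r\to0$ and $nr/\sqrt d\to0$. Write $x=(X_1,x')$.

Under $P_0$, let $(X_1,Y)$ be Gaussian with unit variances and correlation $r$, and let $x'\sim N(0,I)$ be independent of them. Then $\beta_1=r$.

For $a\in\{\pm(d-1)^{-1/2}\}^{d-1}$, let $P_a$ be the Gaussian law with the same marginals for $(X_1,Y)$ and $x'$, but with $\mathrm{cov}(x',X_1)=\mathrm{cov}(x',Y)=\sqrt r\,a$. The partial covariance of $X_1$ and $Y$ given $x'$ vanishes, so $\beta_1=0$. All covariance eigenvalues tend to one.

Put $c=2r/(1+r)$. Gaussian integration gives $\int dP_a\,dP_{a'}/dP_0=(1-c\langle a,a'\rangle)^{-1}$. For independent uniform $a$ and $a'$,
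$$
1+\chi^2\big(\mathrm E_aP_a^{\otimes n},P_0^{\otimes n}\big)=\mathrm E(1-c\langle a,a'\rangle)^{-n}\le\mathrm E\exp(2nc|\langle a,a'\rangle|)\to1,
$$
because $\langle a,a'\rangle$ is sub-Gaussian with variance proxy $1/(d-1)$.

The two error probabilities of the test based on $\{\check\beta_1>r/2\}$ therefore sum to at least $1-o(1)$. Under the target Gaussian laws, both tend to zero. Hence $P_0$ or some $P_a$ gives total variation distance at least $1/2-o(1)$. $\square$

### A.6 Proofs of Theorems 4 and 5

Condition on the first subsample. Condition 3(a) implies Condition 2, with a larger $L$, for $x=(1,\mathbf x_{\widehat{\mathcal A}_1})$ and $Y=\psi(\mathbf y)$. By Theorem 2(ii), we may take $\check\beta$ to be exactly Gaussian given $\widehat\Lambda$, at a total variation cost of $\varepsilon_n$. In that model both filters have FDR at most $\alpha$, by Section 3.1. The false discovery proportion lies in $[0,1]$, so the first bound of Theorem 4 follows.

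Suppose now that Condition 3(b) holds and $\mathcal E$ occurs. Let $e$ be the population residual of $\psi(\mathbf y)$ on $(1,\mathbf x_{\mathcal A})$. Given $\mathbf x_{\mathcal A}$, this residual is independent of $\mathbf x$. Hence, for every $j$,
$$
\mathrm E(eX_j)=\mathrm E\{e\,\mathrm E(X_j\mid\mathbf x_{\mathcal A})\}=0 .
$$
The projection on $(1,\mathbf x_{\widehat{\mathcal A}_1})$ therefore equals the projection on $(1,\mathbf x_{\mathcal A})$. Every inactive feature has $\beta_j=0$, which proves the second bound.

For Theorem 5, the scores in the Gaussian model have unit variance and means $\beta_j\sqrt{n/\|\Lambda\|}$. Here $\|\Lambda\|$ is bounded by a constant with probability at least $1-\varepsilon_n$. Put $t_n=\sqrt{2\log(2n^2)}$. With probability at least $1-1/n$, every score is within $t_n$ of its mean. For large $C'$, every active score then exceeds $t_n$ in absolute value. Its $p$-value is at most $n^{-2}\le\alpha/d$, so the BH filter selects it. The total failure probability is at most $1/n+2\varepsilon_n\le2/n$. $\square$
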